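# How many indices replace the choice of a contrast in the approximation of regression functions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a regression function $m(x)=E(Y|X=x)$ is not of single-index form, its best single-index approximation depends on the quasi-likelihood contrast that defines it. We ask whether one function of a few indices can be as good as all these approximations, each judged by its own contrast. Throughout, $m$ takes its values in a compact interval on which the variance functions are continuous and positive.

For designs with a density, a number of indices independent of the law and of the dimension suffices if and only if the inverse variance functions have finite total sensitivity $S$. The smallest such number lies between $S$ and $16S^2$. For the family of all contrasts whose variance function varies by a factor at most $\kappa$, it is exactly $\lceil\kappa\rceil$.

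We then study estimation for the uniformly Lipschitz members of this last family, with bounded covariates, subexponential errors and competing links of smoothness $s>1/2$. An estimator with $q>\kappa$ indices matches the best competitor for all these contrasts at once, at the one-dimensional rate $n^{-2s/(2s+1)}$. No estimator with $q\le\kappa$ indices does so, provided the dimension exceeds $q$ and the Lipschitz and Hölder constants are large enough.

## 1 Introduction

Let $(Y,X)$ be a random vector in $\mathbb R\times\mathbb R^d$ and let $m(x)=E(Y|X=x)$. To avoid smoothing in dimension $d$, one often replaces $m$ by the regression $E(Y|X\theta)$ of $Y$ on an index $X\theta$. Choosing $\theta$ by least squares gives the first step of projection pursuit regression (Friedman and Stuetzle (1981), Hall (1989)).

Delecroix, Hristache and Patilea (1999), hereafter DHP, replace least squares by a contrast $\psi$ of linear exponential type. Such a contrast satisfies

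$$\partial_r\psi(y,r)=w(r)(y-r),\tag{1}$$

where $1/w$ is the variance function. DHP define the first $\psi$-projective direction

$$\theta_\psi=\arg\max_\theta E\left[\psi\left(Y,E(Y|X\theta)\right)\right]$$

and estimate it jointly with a bandwidth. They also propose multi-index approximations as a more accurate alternative.

Under a single-index model all contrasts lead to the same approximation, in line with Gouriéroux, Monfort and Trognon (1984). Otherwise the Gaussian, Poisson and Bernoulli contrasts may select different directions, and one has to commit to a contrast in advance. The two proposals of DHP, taken together, suggest a question. Can a few more indices remove this commitment, and how many are needed?

For a family $\mathcal W$ of functions $w$, let $q(\mathcal W)$ be the smallest $q$ with the following property. In every dimension, for every design with a density and every $m$ with values in a given compact interval, some function of $q$ indices is at least as good as $E(Y|X\theta_\psi)$, in the sense of $\psi$, for every $\psi$ in the family. No tolerance is allowed. Since the directions $\theta_\psi$ may span $\mathbb R^d$, it is not clear that this number is ever finite for an infinite family.

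We prove that

$$S(\mathcal W)\le q(\mathcal W)\le 16\,S(\mathcal W)^2,$$

where $S(\mathcal W)$ is the total sensitivity, which Langberg and Schulman (2010) introduced for the approximation of integrals. The lower bound is attained, and the upper bound is attained up to a logarithmic factor. For all continuous $w$ with $1\le w\le\kappa$ the answer is $\lceil\kappa\rceil$, and the indices can be chosen successively by least squares. For all continuous $w$ with $\int w\le1$ no finite number suffices, and a tolerance $\varepsilon$ requires exactly of order $\varepsilon^{-1/2}$ indices.

One might expect $q$ indices to cost the rate of $q$-dimensional smoothing. Under the estimation assumptions listed in the abstract, they do not. The minimax excess risk of $q$-index estimators, relative to the best single-index function with an $s$-smooth link, is of order $n^{-2s/(2s+1)}$ for $q>\kappa$. It is at least of order $n^{-1/2}$ for $q=\kappa$, and it does not tend to zero for $q<\kappa$. For instance, two indices retain the rate $n^{-4/5}$ of a twice differentiable link when $\kappa<2$.

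In learning theory, a predictor that is competitive for many losses is called an omnipredictor (Gopalan, Kalai, Reingold, Sharan and Wieder (2022)). The closest work we know is that of Hu, Tian and Yang (2024). For binary responses, they give an efficient algorithm which uses of order $\varepsilon^{-2}$ indices and competes within $\varepsilon$ with bounded linear predictors, the link being monotone and tied to the loss. The number of linear scores needed for omniprediction is also studied by Bateni, Hadizadeh, Hajiaghayi, JafariRaviz and Taherijam (2026). In the definition of $q(\mathcal W)$, the competing links are arbitrary and the comparison is exact.

For general classes of competitors, Okoroafor, Kleinberg and Kim (2025) and Gibbs and Tibshirani (2025) obtain rates close to $n^{-1/2}$ for all bounded proper losses. The latter combine of order $1/\varepsilon$ base predictors. Liu, Luo and Ratliff (2026) show that the optimal cumulative regret for all Lipschitz proper losses in online prediction grows like $n^{1/3}$. These families are larger than the one in our estimation results.

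For least squares alone ($\kappa=1$), selecting one competitor is known to be suboptimal (Juditsky, Rigollet and Tsybakov (2008)), while a combination of two is optimal (Audibert (2007)). See Rakhlin, Sridharan and Tsybakov (2017) for infinite classes. Our threshold $q>\kappa$ extends this phenomenon to families of contrasts. We do not address computational cost.

The assumptions and the estimator are given in Section 2, and the theorems in Section 3. The appendix first establishes two tools, a deviation inequality and a family of unfavourable laws, and then proves the theorems.

## 2 Definitions and assumptions

### 2.1 Model assumptions

**Assumption 1** $Y$ is integrable and $m$ takes its values in $[0,1]$.

**Assumption 2** $X$ has a Lebesgue density on $\mathbb R^d$.

**Assumption 3** $|X|\le1$ and $E\left[\exp(|Y-m(X)|/\sigma)\mid X\right]\le2$, for a given $\sigma>0$.

Assumption 1 is in force throughout. After an affine change of $Y$, the interval $[0,1]$ stands for any compact interval inside the domain of the contrasts. Assumption 2 is used only in Section 3.1, and Assumption 3 only in Section 3.2. No index structure is imposed on $m$.

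A *weight* is a continuous function $w:[0,1]\to(0,\infty)$. It defines a contrast through (1). We do not require $\exp\psi$ to be proportional to a density, so quasi-likelihoods are included. The risk of $f:\mathbb R^d\to[0,1]$ is

$$R_w(f)=E\psi(Y,m(X))-E\psi(Y,f(X))=E\int_{m(X)}^{f(X)}\left(c-m(X)\right)w(c)\,dc.\tag{2}$$

It is linear in $w$. For $w\equiv1$ we write $R(f)=\|f-m\|^2/2$, where $\|\cdot\|$ is the norm of $L^2(P_X)$. We denote by $\mathcal W_\kappa$ the family of weights with $1\le w\le\kappa$, and by $\mathcal W_{\kappa,L}$ its $L$-Lipschitz members.

A *$q$-index function* has the form $\varphi(x\theta_1,\dots,x\theta_q)$, with $\varphi$ measurable and $[0,1]$-valued. A *$q$-index estimator* returns $q$ directions and such a link.

For a $\sigma$-field $\mathcal A\subset\sigma(X)$, put $m_{\mathcal A}=E(Y|\mathcal A)$ and

$$Q_{\mathcal A}(c)=E(m_{\mathcal A}-c)_+,\qquad 0\le c\le1.$$

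When $\mathcal A$ is generated by the orthogonal projection $P_VX$ on a subspace $V$, we write $m_V$ and $Q_V$. A direction $\theta$ is identified with the line it spans. The first part of the next lemma is a form of the mixture representation of Schervish (1989) and of Ehm, Gneiting, Jordan and Krüger (2016).

**Lemma 1**

1. *If $f(X)$ is $\mathcal A$-measurable, then for every weight*
$$R_w(f)\ge R_w(m_{\mathcal A})=\int_0^1w(c)\left[E(m(X)-c)_+-Q_{\mathcal A}(c)\right]dc.$$
2. *$Q_{\mathcal A}$ is convex with slopes in $[-1,0]$, and it increases with $\mathcal A$. In particular, $Q_{V+V'}\ge\max(Q_V,Q_{V'})$.*
3. *Under Assumption 2, $V\mapsto Q_V$ is continuous for the uniform norm on the subspaces of any fixed dimension.*

**Proof :** By Fubini's theorem,

$$R_w(f)=\int_0^1w(c)\left[E(m-c)_+-E\left((m-c)1_{\{f>c\}}\right)\right]dc.$$

The last expectation equals $E\left((m_{\mathcal A}-c)1_{\{f>c\}}\right)$. It is at most $Q_{\mathcal A}(c)$, with equality for $f=m_{\mathcal A}$. This gives 1. Part 2 follows from the definition and Jensen's inequality.

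For 3, let $p$ be the density of $X$. Then $Q_V(c)=\int_V(N-cD)_+$, where $N$ and $D$ are the marginals on $V$ of $mp$ and $p$. A sequence tending to $V$ can be written $O_kV$, with orthogonal matrices $O_k$ tending to the identity. The functions $(mp)\circ O_k$ and $p\circ O_k$ converge in $L^1$ to $mp$ and $p$, and hence so do their marginals. ■

We say that $V$ *dominates* $V'$, and write $V\succeq V'$, if $\int wQ_V\ge\int wQ_{V'}$ for all $w\in\mathcal W$. This relation is transitive and is implied by $V\supset V'$. By Lemma 1, $q(\mathcal W)$ is the smallest $q$ such that, for every $d$ and every law satisfying Assumptions 1 and 2, some subspace of dimension at most $q$ dominates every line. If there is no such $q$, we set $q(\mathcal W)=\infty$.

Write $\nu(w)=\int w\,d\nu$. The *total sensitivity* of $\mathcal W$ is

$$S(\mathcal W)=\sup_\nu\int\sup_{w\in\mathcal W}\frac{w(c)}{\nu(w)}\,d\nu(c),$$

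where $\nu$ ranges over the finitely supported probability measures on $[0,1]$.

**Lemma 2**

1. *If $w_1,\dots,w_k\in\mathcal W$ and $\mu_1,\dots,\mu_k$ are finite measures on $[0,1]$ with sum $\nu\ne0$, then $\sum_i\mu_i(w_i)/\nu(w_i)\le S(\mathcal W)$.*
2. *If $\mathcal W$ lies in a linear space of dimension $k$, then $S(\mathcal W)\le k$.*
3. *$S(\mathcal W_\kappa)=\kappa$. The nonincreasing members of $\mathcal W_\kappa$ have total sensitivity at most $1+\log\kappa$.*

**Proof :**

1. This is immediate for finitely supported measures. The general case follows by weak approximation.

2. The image of the space in $L^1(\nu)$ has an Auerbach basis $(b_i)$ with at most $k$ elements. That is, $\nu(|b_i|)=1$, and the coordinates of any $w$ are bounded in modulus by $\nu(|w|)$. Hence $w/\nu(w)\le\sum_i|b_i|$ on the support of $\nu$.

3. We have $w/\nu(w)\le\kappa$, and the uniform measure on $k$ points gives the value $k\kappa/(\kappa+k-1)$, which tends to $\kappa$. If $w$ is nonincreasing, then also $w(c)/\nu(w)\le1/\nu[0,c]$. Since $\nu\{c:\nu[0,c]\le t\}\le t$, the integral is then at most $\int_0^\kappa\min(1,1/y)\,dy$. ■

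### 2.2 The estimator

We observe $n$ independent copies of $(Y,X)$. Let $\mathcal F$ be a class of single-index functions on the unit ball, with covering numbers $\mathcal N(\varepsilon)$ for the uniform norm.

**Condition F** $\mathcal F$ is compact for the uniform norm. For some $\alpha\in(0,2)$ and some $\delta\in(0,1]$ with $n\delta^2\ge\log n$,

$$\log\mathcal N(\varepsilon)\le n\delta^2(\delta/\varepsilon)^\alpha,\qquad0<\varepsilon\le\delta.$$

Fix an integer $q>\kappa\ge1$ and put

$$a=\frac{q+\kappa}{2q},\qquad b=\kappa-a,\qquad\eta=\frac{q-\kappa}{4b(q-1)},\qquad\text{so that}\quad a-\frac b{q-1}=2b\eta.\tag{3}$$

Let $\mathcal V=\{(w-a)/b:w\in\mathcal W_{\kappa,L}\}$. Its members take values in $[(1-a)/b,1]$, and it contains the constant $1$. For a function $f$ and a class $\mathcal G$, define the set of corrections

$$\mathcal U(f,\mathcal G)=\left\{x\mapsto\beta\int_{f(x)}^{g(x)}v(c)\,dc\ :\ 0\le\beta\le1,\ g\in\mathcal G,\ v\in\mathcal V\right\}.$$

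For such a correction $u$, the function $f+u$ lies between $f$ and $g$.

Let $T=\lceil\log^2n\rceil$. Take disjoint blocks of observations of sizes $\lfloor n/(2(t+1)^2)\rfloor$, $t=0,\dots,T$, and let $\mathbb P_t$ denote the average over block $t$.

1. Let $f_1$ minimize $\mathbb P_0(Y-g)^2$ over $g\in\mathcal F$.
2. For $t=1,\dots,T$, put $\mathcal G_t=\mathcal F$ if $t<q$, and $\mathcal G_t=\{f_1,\dots,f_q\}$ otherwise. Let $\widehat u_t$ maximize $\mathbb P_t\left[(Y-f_t)u-u^2/2\right]$ over $\mathcal U(f_t,\mathcal G_t)$. Call the maximum $\widehat\Gamma_t\ge0$ and set $f_{t+1}=f_t+\widehat u_t$.
3. Put $G_t=\delta^2+\sum_{i<t}\widehat\Gamma_i$. Let $\tau$ be the first $t\ge q$ with $\widehat\Gamma_t\le\eta G_t$, or $T$ if there is none. The estimator is $\widehat m=f_\tau$.

Every step is a least squares fit. Only $q$ members of $\mathcal F$ enter $\widehat m$, so it is a $q$-index estimator.

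## 3 Approximation and convergence results

### 3.1 The number of indices

**Theorem 1** *a) For every nonempty family $\mathcal W$ of weights,*

$$S(\mathcal W)\le q(\mathcal W)\le16\,S(\mathcal W)^2.$$

*In particular, $q(\mathcal W)$ is finite if and only if $S(\mathcal W)$ is finite.*

*b) There are an absolute constant $C$ and families with arbitrarily large finite $S(\mathcal W)$ for which $q(\mathcal W)\ge S(\mathcal W)^2/(C\log S(\mathcal W))$.*

**Sketch of the proof :** Full details are in the appendix. The upper bound has three steps.

**Step 1** In any finite list of subspaces, all but at most $2S(\mathcal W)$ members are dominated by the sum of the others.

**Step 2** Hence, for any distribution on subspaces, some sum of at most $4S(\mathcal W)$ of them dominates more than half of the mass.

**Step 3** By the minimax theorem, some random subspace of dimension at most $4S(\mathcal W)$ dominates each line with probability above $1/2$. Step 2 applied to this random subspace gives one subspace that dominates every line. ■

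By Lemma 2, $16k^2$ indices suffice when the inverse variance functions span a space of dimension $k$, however much they vary. Likewise $16(1+\log\kappa)^2$ indices suffice for all nondecreasing variance functions that vary by a factor at most $\kappa$. Examples are the Poisson, gamma, inverse Gaussian and negative binomial ones on a compact interval of positive means.

Without monotonicity the number is known exactly.

**Theorem 2** *For every $\kappa\ge1$, $q(\mathcal W_\kappa)=\lceil\kappa\rceil$.*

*More precisely, let Assumptions 1 and 2 hold and let $2\le q\le d$. Starting from $V_0=\{0\}$, let $V_t$ minimize $R(m_V)$ among the $t$-dimensional subspaces containing $V_{t-1}$. Put $\gamma=R(m_{V_1})-R(m_{V_q})$. Then, for every $w\in\mathcal W_\kappa$ and every single-index function $g$,*

$$R_w(m_{V_q})\le R_w(g)-\frac{q-\kappa}{q-1}\,\gamma.\tag{4}$$

*Moreover, $\gamma>0$ unless $m$ is almost surely a single-index function.*

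**Proof :** The minima exist by Lemma 1, and $\gamma=\int(Q_{V_q}-Q_{V_1})$. Fix a direction $\theta$ and put $h=Q_\theta-Q_{V_q}$. The choice of $V_1$ gives $\int h\le-\gamma$.

For $1\le t<q$, Lemma 1 gives $h_+\le Q_{V_t+\theta}-Q_{V_t}$. By the choice of $V_{t+1}$, it follows that $\int h_+\le\int(Q_{V_{t+1}}-Q_{V_t})$. Summing over $t$, we get $\int h_+\le\gamma/(q-1)$. Therefore

$$\int wh\le\int h+(\kappa-1)\int h_+\le-\gamma+\frac{\kappa-1}{q-1}\,\gamma,$$

which is (4).

If $\gamma=0$, then $m_{V_1+\theta}=m_{V_1}$ for all $\theta$. Hence $E[(m-m_{V_1})e^{iX\theta}]=0$ for all $\theta\in\mathbb R^d$, and $m=m_{V_1}$.

The cases $\kappa=1$ and $\lceil\kappa\rceil>d$ are immediate, so $q(\mathcal W_\kappa)\le\lceil\kappa\rceil$. The reverse inequality follows from Theorem 1 and Lemma 2. ■

When the weights are not bounded away from zero, a tolerance is needed. For $1\le p\le\infty$, let

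$$\varepsilon_p(q)=\sup\ \inf_f\ \sup_{\|w\|_{L^p[0,1]}\le1}\ \sup_g\ \left[R_w(f)-R_w(g)\right].$$

Here the first supremum is over all $d$ and all laws satisfying Assumptions 1 and 2, $f$ is a $q$-index function, and $g$ is a single-index function.

**Theorem 3** *There is an absolute constant $C$ such that, for all $q\ge1$ and $1\le p\le\infty$,*

$$C^{-1}q^{-3+1/p}\le\varepsilon_p(q)\le C\,q^{-3+1/p}.$$

**Proof :** See the appendix. ■

In the upper bounds of Theorems 1 to 3, Assumption 2 is not needed when $\theta$ ranges over a finite set. The functions $Q_\theta$ are bounded and 1-Lipschitz, so finitely many of them approximate all the others uniformly. The same numbers of indices therefore suffice for arbitrary designs, up to an error $\varepsilon\int w$ with $\varepsilon>0$ as small as we wish.

### 3.2 The rates of convergence

Define the regret of $f$ with respect to $\mathcal F$ by

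$$\operatorname{Reg}(f,\mathcal F)=\sup_{w\in\mathcal W_{\kappa,L}}\ \sup_{g\in\mathcal F}\ \left[R_w(f)-R_w(g)\right]_+.$$

For an estimator, this allows the contrast to be chosen after the data have been seen.

**Theorem 4** *Let Assumptions 1 and 3 and Condition F hold, and let $q>\kappa$. There are $C$ and $n_0$, depending only on $(q,\kappa,L,\sigma,\alpha)$, such that for $n\ge n_0$ the estimator of Section 2.2 satisfies $\operatorname{Reg}(\widehat m,\mathcal F)\le C\delta^2$ with probability at least $1-1/n$. Moreover, $E\operatorname{Reg}(\widehat m,\mathcal F)\le C\delta^2$.*

**Proof :** See the appendix. ■

Let $\mathcal F_{s,\Lambda}$ consist of the functions $\varphi(x\theta)$, with $|\theta|=1$ and $\varphi:[-1,1]\to[0,1]$ in the Hölder ball of order $s$ and radius $\Lambda\ge1$. This means that the derivatives of $\varphi$ up to order $j=\lceil s\rceil-1$ are bounded by $\Lambda$, and that $\varphi^{(j)}$ is $(s-j)$-Hölder with constant $\Lambda$. Whenever the approximation $E(Y|X\theta_\psi)$ of DHP belongs to this class, it is the best competitor for $\psi$. Put

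$$\mathcal R_n(q)=\inf_{\widetilde m}\ \sup_P\ E\operatorname{Reg}(\widetilde m,\mathcal F_{s,\Lambda}),$$

where $\widetilde m$ ranges over the $q$-index estimators and $P$ over the laws satisfying Assumptions 1 and 3.

**Theorem 5** *Let $s>1/2$. The following bounds hold for $n\ge n_0$, with $C$ and $n_0$ depending only on $(q,\kappa,L,s,\Lambda,\sigma)$.*

*a) If $q>\kappa$, then*

$$C^{-1}n^{-2s/(2s+1)}\le\mathcal R_n(q)\le C\left(n^{-2s/(2s+1)}+\frac{d\log n}n\right).$$

*b) Suppose that $d>q$ and that $L$ and $\Lambda$ exceed constants depending on $(q,\kappa,s)$. Then $\mathcal R_n(q)\ge C^{-1}n^{-1/2}$ if $q=\kappa$, and $\mathcal R_n(q)\ge C^{-1}$ if $q<\kappa$.*

**Proof :** See the appendix. ■

Under the conditions of b), and for fixed $d$, the one-dimensional rate is thus attainable if and only if $q>\kappa$. We have not determined the exact rate for $q=\kappa$.

Theorem 4 also applies to the choice of the bandwidth. Let $K\ge0$ be a bounded Lipschitz kernel and let $n'=\lfloor n/\log n\rfloor$. From the first $n-n'$ observations, form

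$$\widehat r_{\theta,h}(x\theta)=\frac{\sum_iY_i\,K\left((x\theta-X_i\theta)/h\right)}{\max\left\{1,\sum_iK\left((x\theta-X_i\theta)/h\right)\right\}},$$

truncated to $[0,1]$. Let $\widehat{\mathcal F}$ be the class of these functions for $|\theta|=1$ and $1/n\le h\le1$.

**Corollary 1** *Under Assumptions 1 and 3, for $q>\kappa$ and $n$ large, there is a $q$-index estimator with $E\operatorname{Reg}(\widehat m,\widehat{\mathcal F})\le Cd\,n^{-1}\log^2n$. The constant depends only on $(q,\kappa,L,\sigma,K)$.*

**Proof :** Outside an event of probability $O(1/n)$, all $|Y_i|\le n$. The map $(\theta,h)\mapsto\widehat r_{\theta,h}(\cdot\,\theta)$ is then Lipschitz for the uniform norm, with a constant polynomial in $n$. Hence $\log\mathcal N(\varepsilon)\le Cd\log(n/\varepsilon)$. Apply Theorem 4 to the last $n'$ observations, with $\alpha=1$ and $\delta^2=C'd\log n/n'$. The exceptional event and the case $\delta>1$ are covered by the bound $\operatorname{Reg}\le\kappa/2$. ■

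For each contrast in $\mathcal W_{\kappa,L}$, the same estimator therefore matches the kernel fit whose orientation and bandwidth are best for that contrast. For fixed $d$, the remainder is negligible compared with the smoothing error $n^{-4/5}$ in DHP.

## 4 Appendix

The letter $C$ denotes a positive constant whose value may change from line to line.

### 4.1 Appendix 1 : a deviation inequality and a family of laws

Put $F=1+|Y-m(X)|$ and let $\mathbb P$ be the average over $N$ observations. Suppose that $|\phi|\le Fh(X)$. Under Assumption 3, $E|\phi|^k\le k!\,C^k\|h\|^2\|h\|_\infty^{k-2}$ for $k\ge2$. Bernstein's inequality (Boucheron, Lugosi and Massart (2013), Theorem 2.10) then gives, with probability at least $1-2e^{-y}$,

$$|(\mathbb P-E)\phi|\le C\left(\|h\|\sqrt{y/N}+\|h\|_\infty\,y/N\right).\tag{5}$$

Define the gain of a correction $u$ by

$$J_f(u)=R(f)-R(f+u)=E\left[(Y-f)u-u^2/2\right],$$

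and let $\widehat J_f(u)$ be the same expression with $\mathbb P$ in place of $E$.

**Proposition 1** *Let the assumptions of Theorem 4 hold. Fix a $[0,1]$-valued function $f$. Let $\mathcal G$ be either $\mathcal F$ or a fixed set of at most $q$ functions with values in $[0,1]$. Let $1\le N\le n$ and $\lambda=\delta\sqrt{n/N}$. With probability at least $1-n^{-2}$,*

$$|\widehat J_f(u)-J_f(u)|\le C\lambda\left(\|u\|+\lambda\right)\qquad\text{for all }u\in\mathcal U(f,\mathcal G).\tag{6}$$

**Proof :** Put $u_{g,c}=(g-c)_+-(f-c)_+$. For $z=(g,c,c')\in\mathcal G\times[0,1]^2$, let $\phi_z$ be either $(Y-f)u_{g,c}$ or $u_{g,c}u_{g,c'}$. In both cases

$$|\phi_z|\le F|g-f|,\qquad|\phi_z-\phi_{z'}|\le CF\operatorname{dist}(z,z'),$$

where the distance is the largest of the three coordinate distances.

Take nets of radii $2^{-j}\delta$, $j=0,\dots,j_0$, where $j_0$ is the first nonnegative integer with $2^{-j_0}\le\delta$. By Condition F, the logarithm of the size of the $j$th net is at most $Cn\delta^22^{j\alpha}$. Let $z_j$ be the point of that net closest to $z$.

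Apply (5) to all the $\phi_{z_0}$ and to $F$ with $y=C'n\delta^2$. Apply it to all the differences $\phi_{z_j}-\phi_{z_{j-1}}$ with $y=C'n\delta^22^{j\alpha}$. For $C'$ large, the total failure probability is at most $e^{-2n\delta^2}\le n^{-2}$. Outside this event,

$$\begin{aligned}|(\mathbb P-E)\phi_z|\le{}&C\lambda\left(\|g-f\|+\delta+\lambda\right)+C\sum_{j=1}^{j_0}2^{-j}\delta\left(\lambda2^{j\alpha/2}+\lambda^22^{j\alpha}\right)\\&+C\delta^2(1+\lambda^2).\end{aligned}$$

Since $\alpha<2$, $\delta2^{j_0}\le2$ and $\delta\le\min(1,\lambda)$, this is at most $C\lambda(\|g-f\|+\lambda)$.

Now $u=\beta\int_f^gv$ equals $\beta\int u_{g,c}\,\pi(dc)$, where $\pi$ is the sum of a mass $v(0)$ at zero and of $v'(c)\,dc$. The total variation of $\pi$ is at most $1+L/b$. Integrating the preceding bound against $|\pi|$ and $|\pi|\otimes|\pi|$ gives

$$|\widehat J_f(u)-J_f(u)|\le C\beta\lambda\left(\|g-f\|+\lambda\right).$$

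Finally, $|u|\ge\beta|g-f|(1-a)/b$, which yields (6). ■

We next describe the laws used for the lower bounds. Fix $k\ge2$, a frequency $\omega\ge1$, probabilities $\nu_1,\dots,\nu_k$, and intervals $I_j=[c_j-\epsilon,c_j+\epsilon]\subset[0,1]$. Let $Z$ be uniform on the unit ball of $\mathbb R^k$. Let $M$ be independent of $Z$, with $P(M=j)=\nu_j$. Put

$$X=\frac{Z+3M(1,\dots,1)}{4k^2},\qquad Y=m(X)=c_M+\epsilon\sin(\omega Z_M).\tag{7}$$

Assumptions 1 to 3 hold. The $i$th coordinate of $X$ determines $M$ and $Z_i$, because its ranges for different values of $M$ are separated. Thus

$$g_i(X)=c_M+\epsilon\,1_{\{M=i\}}\sin(\omega Z_i)$$

is a single-index function, and its link can be taken infinitely differentiable.

Put $\ell=E\sin^2(\omega Z_1)$, which tends to $1/2$ as $\omega\to\infty$, and

$$\ell_j(V)=E\operatorname{var}\left(\sin(\omega Z_j)\mid P_VZ\right).$$

A function $f$ of $P_VX$ is also a function of $(M,P_VZ)$. On $\{M=j\}$, both $m$ and its conditional expectation given $(M,P_VZ)$ lie in $I_j$. Lemma 1 and (2) therefore give

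$$R_w(f)\ge\frac{\epsilon^2}2\sum_j\nu_j\,\ell_j(V)\min_{I_j}w,\qquad R_w(g_i)\le\frac{\epsilon^2}2\,\ell\sum_{j\ne i}\nu_j\max_{I_j}w.\tag{8}$$

**Proposition 2** *With $C$ depending only on $k$, for every unit vector $e$ orthogonal to $V$ and every $j$ with $e_j\neq0$,*

$$\ell-\ell_j(V)\le Ce_j^{-2}\min\left(1-e_j^2,\omega^{-2}\right),\qquad\ell_j(V)\ge C^{-1}\min\left(\omega^2e_j^2,1\right).\tag{9}$$

*Moreover, $\ell-\ell_j(V)>Ck\omega^{-2}$ for at most $\dim V$ values of $j$.*

**Proof :** Since $\ell_j$ decreases when $V$ grows, it suffices to prove (9) for $V=e^\perp$. Write $Z=\zeta+Ue$ with $\zeta\perp e$. Given $\zeta$, the variable $U$ is uniform on $[-\rho,\rho]$, where $\rho^2=1-|\zeta|^2$. The density of $\zeta$ is proportional to $\rho$, so $E\rho^{-2}<\infty$. We have

$$\sin(\omega Z_j)=\sin(\omega\zeta_j)\cos(\omega e_jU)+\cos(\omega\zeta_j)\sin(\omega e_jU).$$

The conditional mean has modulus at most $|\sin(\omega\zeta_j)|/(\omega|e_j|\rho)$, and its second moment is $\ell-\ell_j(V)$. Since $\zeta_j^2\le1-e_j^2$, the first inequality follows.

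The two terms in the display are respectively even and odd in $U$. The conditional variance is thus at least $\cos^2(\omega\zeta_j)\,E[\sin^2(\omega e_jU)\mid\zeta]$. On $\{|\zeta|\le1/2\}$, the second factor is at least $C^{-1}\min(\omega^2e_j^2,1)$. By rotation invariance, $E[\cos^2(\omega\zeta_j)1_{\{|\zeta|\le1/2\}}]$ is a function of $\omega(1-e_j^2)^{1/2}$ alone. This function is continuous and positive, and has a positive limit at infinity. The second inequality follows.

Finally, any set of $\dim V+1$ coordinates supports a unit vector $e\perp V$, and one of these coordinates has $e_j^2\ge1/k$. ■

### 4.2 Appendix 2 : proofs

**Proof of Theorem 1 :**

Write $S=S(\mathcal W)$, and note that $S\ge1$. In Steps 1 to 3 we suppose that $S<\infty$.

**STEP 1 : few subspaces are essential.** In a list $V_1,\dots,V_{k+1}$, call $i$ *essential* if $\sum_{j\ne i}V_j$ does not dominate $V_i$. Put

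$$H=\max_jQ_{V_j},\qquad h_i=H-\max_{j\ne i}Q_{V_j}\ge0.$$

At each point, at most one $h_j$ is positive. If $h_j$ is positive and $j\ne i$, then $H-Q_{V_i}\ge h_j$ at that point. Hence $H-Q_{V_i}\ge\sum_{j\ne i}h_j$. By Lemma 1,

$$Q_{\sum_{j\ne i}V_j}-Q_{V_i}\ \ge\ H-h_i-Q_{V_i}\ \ge\ \sum_jh_j-2h_i.$$

If $i$ is essential, some $w_i\in\mathcal W$ therefore satisfies $\int w_ih_i>\frac12\int w_i\sum_jh_j$. Part 1 of Lemma 2, applied to the measures $h_i(c)\,dc$, shows that at most $2S$ indices are essential.

**STEP 2 : sampling.** Let $k=\lfloor4S\rfloor$ and $p_0=1-2S/(k+1)>1/2$. Let $\pi$ be a finitely supported distribution on subspaces, and draw $V_1,\dots,V_{k+1}$ independently from $\pi$. By exchangeability and Step 1, the last index is essential with probability at most $1-p_0$. This is the counting device of the sampling lemma of Gärtner and Welzl (2001). Hence there are $V_1,\dots,V_k$ in the support of $\pi$ such that

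$$\pi\{V:V_1+\dots+V_k\succeq V\}\ge p_0.\tag{10}$$

**STEP 3 : the upper bound.** Let $\Theta$ be a finite set of lines, and let $\Sigma$ be the finite set of sums of $k$ of them, with repetitions allowed. By (10), for every distribution on $\Theta$ some member of $\Sigma$ dominates a set of mass at least $p_0$. By von Neumann's minimax theorem, there is a distribution $\Pi$ on $\Sigma$ such that

$$\Pi\{V:V\succeq\theta\}\ge p_0\qquad\text{for all }\theta\in\Theta.$$

Alon, Brightwell, Kierstead, Kostochka and Winkler (2006) use such fractional domination for tournaments.

Now apply (10) to $\Pi$. We obtain $V^*$, of dimension at most $k^2$, with $\Pi\{V:V^*\succeq V\}\ge p_0$. Since $p_0>1/2$, for each $\theta\in\Theta$ some $V$ satisfies $V^*\succeq V\succeq\theta$. Thus $V^*$ dominates all of $\Theta$.

If $k^2\ge d$, the space $\mathbb R^d$ dominates every line. Otherwise consider, for each line $\theta$, the set of $k^2$-dimensional subspaces that dominate $\theta$. By Lemma 1 these sets are closed in a compact Grassmannian, and we have shown that their finite intersections are nonempty. They therefore have a common point, and $q(\mathcal W)\le k^2\le16S^2$.

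**STEP 4 : a necessary condition.** Suppose that $q=q(\mathcal W)<\infty$. Let $k\geq1$, $x_1,\dots,x_k\in[0,1]$ and $\nu_1,\dots,\nu_k>0$ be arbitrary. We claim that some set $A$ of at most $q$ indices satisfies

$$\sum_{j\in A}\nu_jw(x_j)\ge\max_i\nu_iw(x_i)\qquad\text{for all }w\in\mathcal W.\tag{11}$$

We may suppose that $k>q$ and $\sum_j\nu_j=1$. Use the laws (7) with $\omega\to\infty$, $\epsilon\to0$ and $c_j\to x_j$. For each of them, some $V$ of dimension at most $q$ satisfies $R_w(m_V)\le R_w(g_i)$ for all $w\in\mathcal W$ and all $i$.

By Proposition 2, along a subsequence there is a fixed set $A$ with $|A|\le q$ such that $\ell_j(V)\to1/2$ for $j\notin A$. Divide (8) by $\epsilon^2$ and pass to the limit. We get

$$\sum_{j\notin A}\nu_jw(x_j)\le\sum_{j\ne i}\nu_jw(x_j),$$

which is (11).

**STEP 5 : the lower bound.** Fix points $x_i$ and weights $w_i\in\mathcal W$, $i\le k$, and put $W_{ij}=w_i(x_j)>0$. For a nonzero vector $\mu\ge0$, let

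$$\Phi(\mu)=\sum_i\frac{\mu_iW_{ii}}{a_i},\qquad a_i=\sum_j\mu_jW_{ij}.$$

Then $S$ is the supremum of $\Phi(\mu)$ over all these choices. We use a stationarity argument in the manner of Kiefer and Wolfowitz (1960).

Let $\mu$ maximize $\Phi$ on the simplex, and discard the indices with $\mu_i=0$. Since $\Phi$ is homogeneous of degree zero, its remaining partial derivatives vanish at $\mu$. With $s_i=\mu_iW_{ii}/a_i$ and $\nu_j=a_j/W_{jj}$, this reads

$$\sum_i\frac{s_i}{a_i}\,W_{ij}\,\nu_j=1\qquad\text{for every }j.$$

By (11), $\sum_{j\in A}W_{ij}\nu_j\ge a_i$ for every $i$. Multiplying by $s_i/a_i$ and summing over $i$ gives $|A|\ge\sum_is_i=\Phi(\mu)$. Hence $q(\mathcal W)\ge S$, and a) is proved.

**STEP 6 : proof of b).** Let $N\ge3$. By Erdős (1963), there is a finite tournament in which every set of at most $N$ vertices is beaten by some vertex outside it. Attach to its vertices points $0=x_1<\dots<x_k=1$, and put $u=(\log N/N)^{1/2}$. Define

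$$w_i(x_j)=\begin{cases}1&\text{if }j=i,\\ u&\text{if }j\text{ beats }i,\\ 1/N&\text{if }i\text{ beats }j,\end{cases}$$

and interpolate linearly. Let $\mathcal W=\{w_1,\dots,w_k\}$. If $|A|<N$ and $i$ beats all of $A$, then (11) fails for $w_i$ and $\nu_j\equiv1$. Thus $q(\mathcal W)\ge N$.

To bound $S$, it suffices to consider probability measures $\nu$ on the points $x_j$. Indeed, splitting an atom between its two neighbouring nodes, with the same mean, preserves every $\nu(w_i)$. It can only increase the integral of $\max_iw_i/\nu(w_i)$, which is convex between nodes.

For $i\ne j$ we have $w_i(x_j)/\nu(w_i)\le uN$. Let $\beta_j$ be the total mass of $j$ and of the vertices that beat $j$. Then $w_j(x_j)/\nu(w_j)\le\min(N,1/(u\beta_j))$. The set $B=\{j:\beta_j\le t\}$ satisfies

$$t\,\nu(B)\ge\sum_{j\in B}\nu_j\beta_j\ge\nu(B)^2/2,$$

so $\nu(B)\le2t$. It follows that

$$S\le uN+\int_0^N\min\left(1,\frac2{uy}\right)dy\le C(N\log N)^{1/2}.$$

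Also $N\le16S^2$, by a). Hence $S\to\infty$ with $N$, and $q(\mathcal W)\ge N\ge S^2/(C\log S)$ for large $N$. ■

**Proof of Theorem 3 :**

**The upper bound.** Since $\varepsilon_p(q)\le1$, we may suppose that $q\ge3$. Let $k=\lfloor q/3\rfloor$. The function $\overline Q=\max_\theta Q_\theta$ is convex, with slopes in $[-1,0]$. We begin with the classical approximation of a convex function by tangents (see Rote (1992)).

Cut $[0,1]$ into at most $2k$ intervals of length at most $1/k$, inside each of which the slope of $\overline Q$ varies by at most $1/k$. For each interval, choose $\theta$ with $Q_\theta=\overline Q$ at the midpoint. A line supporting $Q_\theta$ there also supports $\overline Q$, so $\overline Q-Q_\theta\le k^{-2}$ on the interval. The span $V$ of these directions satisfies $\overline Q-Q_V\le k^{-2}$.

Enlarge $V$ a further $k$ times, each time by a direction maximizing $\int(Q_\theta-Q_V)_+$. These maxima are nonincreasing, and each step reduces $\int(\overline Q-Q_V)_+$ by at least the current maximum. At the end $\dim V\le3k$, and for every $\theta$ the function $h=(Q_\theta-Q_V)_+$ satisfies $h\le k^{-2}$ and $\int h\le k^{-3}$. If $\|w\|_{L^p}\le1$, Hölder's inequality gives

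$$\int wh\le(k^{-2})^{1/p}(k^{-3})^{1-1/p}=k^{-3+1/p}.$$

**The lower bound.** Use (7) with

$$k=q+1,\qquad c_j=\frac{2j-1}{2k},\qquad\epsilon=\frac1{4k},\tag{12}$$

and $\nu_j=1/k$. The intervals $I_j$ are disjoint. By Proposition 2, for $\omega$ large every $V$ of dimension at most $q$ has $\ell_i(V)\ge1/4$ for some $i$.

There are weights of $L^p$ norm at most one which equal $k^{1/p}$ on $I_i$ and are arbitrarily small on the other intervals. By (8), $\varepsilon_p(q)\ge k^{-3+1/p}/128$. ■

**Proof of Theorem 4 :**

Let $g^*$ minimize $R$ on $\mathcal F$. Apply Proposition 1 to block $0$ with $f=g^*$. Apply it also to each block $t\ge1$ with $f=f_t$, conditionally on the earlier blocks. For $n$ large, with probability at least $1-1/n$, inequality (6) holds in all blocks with $\lambda=\lambda_t=2(t+1)\delta$. We work on this event. Let $\Gamma_t$ be the maximum of $J_{f_t}$ over $\mathcal U(f_t,\mathcal G_t)$.

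**STEP 1 : least squares gains control the other risks.** Let $v\in\mathcal V$ and $u=\int_f^gv$. Since $0\le v\le1$, for either order of $f$ and $g$ we have

$$\int_f^g(c-f)\,v(c)\,dc\ge\int_f^g\left(\int_f^cv\right)v(c)\,dc=u^2/2.$$

By (2), it follows that

$$R_v(f)-R_v(g)=E\int_f^g(m-c)\,v(c)\,dc\le J_f(u).$$

Consequently,

$$R_v(f_t)-R_v(g)\le\Gamma_t\qquad\text{for all }g\in\mathcal G_t,\ v\in\mathcal V.\tag{13}$$

**STEP 2 : empirical and true gains.** The set $\mathcal U(f_t,\mathcal G_t)$ contains $u/2$ together with $u$, and $J_{f_t}(u/2)=J_{f_t}(u)/2+\|u\|^2/8$. Hence

$$\|u\|^2\le8\Gamma_t-4J_{f_t}(u).\tag{14}$$

A maximizer of $J_{f_t}$ thus has norm at most $2\sqrt{\Gamma_t}$. Since $\widehat\Gamma_t\ge0$, inequalities (6) and (14) also give $\|\widehat u_t\|\le C(\sqrt{\Gamma_t}+\lambda_t)$. Applying (6) to these two functions, we get

$$\Gamma_t-C\lambda_t\left(\sqrt{\Gamma_t}+\lambda_t\right)\le\widehat\Gamma_t\le J_{f_t}(\widehat u_t)+C\lambda_t\left(\sqrt{\Gamma_t}+\lambda_t\right).\tag{15}$$

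In particular, $\sqrt{\Gamma_t}\le C(\widehat\Gamma_t^{1/2}+\lambda_t)$.

For the initial fit, $\widehat J_{g^*}(f_1-g^*)\ge0$. By (6), $R(f_1)-R(g^*)\le C\delta(\|f_1-g^*\|+\delta)$. Since $q\ge2$, the function $g^*-f_1$ belongs to $\mathcal U(f_1,\mathcal G_1)$. Its gain is nonnegative, so (14) gives $\|f_1-g^*\|^2\le8\Gamma_1$. Thus

$$R(f_1)-R(g^*)\le C\delta\left(\sqrt{\Gamma_1}+\delta\right).\tag{16}$$

**STEP 3 : the stopping rule.** Put $G=G_\tau$. By the definition of $\tau$,

$$G\ge(1+\eta)^{\tau-q}\delta^2.\tag{17}$$

All true gains are at most $1/2$, so (15) gives $G\le CT^3$. Since $\delta^2\ge1/n$ and $T\ge\log^2n$, inequality (17) forces $\tau<T$ for $n$ large. Hence $\widehat\Gamma_\tau\le\eta G$.

We also have $\widehat\Gamma_t\le G$ for $t<\tau$. Put $\Delta=C\tau\delta(\sqrt G+\tau\delta)$, with $C$ large. By (15) and (16), for all $t\le\tau$,

$$\Gamma_t\le\widehat\Gamma_t+\Delta,\qquad R(f_t)-R(f_{t+1})\ge\widehat\Gamma_t-\Delta,\qquad R(f_1)\le R(g^*)+\Delta.\tag{18}$$

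**STEP 4 : conclusion.** Let $g\in\mathcal F$ and $w=a+bv\in\mathcal W_{\kappa,L}$. Summing in (18), we obtain

$$R(\widehat m)-R(g)\le\delta^2-G+\tau\Delta.$$

Some $t<q$ has $\widehat\Gamma_t\le G/(q-1)$. Now $f_t\in\mathcal G_\tau$ and $g\in\mathcal G_t$, so (13) can be used twice:

$$R_v(\widehat m)-R_v(g)\le\Gamma_\tau+\Gamma_t\le\eta G+\frac G{q-1}+2\Delta.$$

Since $R_w=aR+bR_v$, relation (3) gives

$$R_w(\widehat m)-R_w(g)\le-b\eta G+C\tau\Delta\le-\frac{b\eta}2\,G+C\tau^4\delta^2.$$

By (17), the right side is at most

$$\delta^2\sup_{t\ge q}\left[Ct^4-\frac{b\eta}2(1+\eta)^{t-q}\right],$$

and this supremum is a finite constant. The bound in expectation follows from $\operatorname{Reg}\le\kappa/2$ and $1/n\le\delta^2$. ■

**Proof of Theorem 5 :**

**Part a).** The class $\mathcal F_{s,\Lambda}$ is compact. A Hölder ball on an interval has entropy at most $C\varepsilon^{-1/s}$ for the uniform norm (van der Vaart and Wellner (1996), Theorem 2.7.1). Covering the sphere as well, we get

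$$\log\mathcal N(\varepsilon)\le C\varepsilon^{-1/s}+Cd\log(2/\varepsilon).$$

Take $\alpha=1/s$ and $\delta^2=C'(n^{-2s/(2s+1)}+d\log n/n)$. If $\delta\le1$, Condition F holds and Theorem 4 gives the upper bound. If $\delta>1$, the bound is trivial.

For the lower bound, take $X=(U,0,\dots,0)$ with $U$ uniform on $[-1,1]$. Take $N(0,\sigma^2/4)$ errors and $m(x)=\varphi(x_1)\in\mathcal F_{s,\Lambda}$. The regret is then at least $\|\widetilde m-m\|^2/2$. The minimax integrated squared error over a univariate Hölder ball is of order $n^{-2s/(2s+1)}$ (Stone (1982)).

**Part b).** Use (7) and (12), with all $\nu_j\ge1/(2k)$, and complete $X$ with $d-k$ zero coordinates. A $q$-index function $f$ then depends only on $P_VX$, for some $V\subset\mathbb R^k$ of dimension at most $k-1$.

Choose a unit vector $e\in\mathbb R^k$ orthogonal to $V$, and an index $i$ maximizing $|e_i|$. Put $x=1-e_i^2$. Then $e_i^2\ge1/k$, and some $j\ne i$ has $e_j^2\ge x/q$. By (9),

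$$\ell-\ell_i(V)\le C\min(x,\omega^{-2}),\qquad\sum_{j\ne i}\ell_j(V)\ge C^{-1}\omega^2\min(x,\omega^{-2}).$$

We can therefore fix $\omega$, depending only on $(q,\kappa)$, so that for every $V$

$$\sum_{j\ne i}\nu_j\ell_j(V)\ge\kappa\left(\ell-\ell_i(V)\right).$$

For $\Lambda$ large, all the functions $g_1,\dots,g_k$ belong to $\mathcal F_{s,\Lambda}$. For $L$ large, $\mathcal W_{\kappa,L}$ contains a weight equal to $\kappa$ on $I_i$ and to $1$ on the other intervals. For this weight, (8) gives

$$\operatorname{Reg}(f,\mathcal F_{s,\Lambda})\ge\frac{\epsilon^2\ell}2\left[(\kappa+1)\nu_i-1\right].\tag{19}$$

If $q<\kappa$, take $\nu_j=1/k$. The right side of (19) is then a positive constant, whatever $f$ is.

If $q=\kappa$, then $\kappa+1=k$. For $l=1,2$, let $P_l$ be the law with $\nu_l=1/k-q\xi$ and $\nu_j=1/k+\xi$ for $j\ne l$. The two laws differ only in the distribution of $M$, and their Kullback-Leibler divergence is at most $C\xi^2$. Take $\xi$ to be a small multiple of $n^{-1/2}$. By Pinsker's inequality, the laws of the two samples are then within $1/2$ in total variation.

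The directions of a $q$-index estimator determine an index $\widehat\imath$ as above, and

$$P_1(\widehat\imath\ne1)+P_2(\widehat\imath\ne2)\ge1/2.$$

Under $P_l$, on the event $\{\widehat\imath\ne l\}$, inequality (19) bounds the regret below by $\epsilon^2\ell k\xi/2$. Hence $\mathcal R_n(q)\ge\epsilon^2\ell k\xi/8$. ■

## REFERENCES

ALON, N., BRIGHTWELL, G., KIERSTEAD, H.A., KOSTOCHKA, A.V. and WINKLER, P. (2006). Dominating sets in $k$-majority tournaments. *J. Combin. Theory Ser. B*, **96**, 374-387.

AUDIBERT, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, **20**.

BATENI, M., HADIZADEH, Z., HAJIAGHAYI, M., JAFARIRAVIZ, M. and TAHERIJAM, S. (2026). Omniprediction with the minimum number of linear scores. arXiv:2611.30625.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford University Press.

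DELECROIX, M., HRISTACHE, M. and PATILEA, V. (1999). Optimal smoothing in semiparametric index approximation of regression functions. Working paper, CREST.

EHM, W., GNEITING, T., JORDAN, A. and KRÜGER, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. Roy. Statist. Soc. Ser. B*, **78**, 505-562.

ERDŐS, P. (1963). On a problem in graph theory. *Math. Gazette*, **47**, 220-223.

FRIEDMAN, J.H. and STUETZLE, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.*, **76**, 817-823.

GÄRTNER, B. and WELZL, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, **25**, 569-590.

GIBBS, I. and TIBSHIRANI, R.J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

GOPALAN, P., KALAI, A.T., REINGOLD, O., SHARAN, V. and WIEDER, U. (2022). Omnipredictors. *Innovations in Theoretical Computer Science*.

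GOURIÉROUX, C., MONFORT, A. and TROGNON, A. (1984). Pseudo maximum likelihood methods: theory. *Econometrica*, **52**, 681-700.

HALL, P. (1989). On projection pursuit regression. *Ann. Statist.*, **17**, 573-588.

HU, L., TIAN, K. and YANG, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.

JUDITSKY, A., RIGOLLET, P. and TSYBAKOV, A.B. (2008). Learning by mirror averaging. *Ann. Statist.*, **36**, 2183-2206.

KIEFER, J. and WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*, **12**, 363-366.

LANGBERG, M. and SCHULMAN, L.J. (2010). Universal $\varepsilon$-approximators for integrals. *ACM-SIAM Symposium on Discrete Algorithms*, 598-607.

LIU, J., LUO, H. and RATLIFF, L.J. (2026). Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.

OKOROAFOR, P., KLEINBERG, R. and KIM, M.P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

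RAKHLIN, A., SRIDHARAN, K. and TSYBAKOV, A.B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*, **23**, 789-824.

ROTE, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, **48**, 337-361.

SCHERVISH, M.J. (1989). A general method for comparing probability assessors. *Ann. Statist.*, **17**, 1856-1879.

STONE, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040-1053.

VAN DER VAART, A.W. and WELLNER, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
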